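# The Critical Width of Pipeline Parallel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colin, Dos Santos and Scaman showed that, in the worst case, a pipeline of depth $\Delta$ cannot optimize a smooth objective faster than sequential backpropagation. Their result places no bound on the dimension $w$ of the activations exchanged between layers. We determine when it survives such a bound. For smooth non-convex objectives, every $w$ above an absolute constant and small $\varepsilon$, we prove that the optimal time is $\Theta\big(\Delta\,\beta D\varepsilon^{-2}\min\{1,w/\log\Delta\}\big)$. For smooth and non-smooth convex objectives we find the same threshold: pipelining gives an unbounded speedup when $w=o(\log\Delta)$, and only a constant one when $w=\Omega(\log\Delta)$. The threshold does not depend on the precision. The lower bounds hold for all randomized procedures with shared memory, and the upper bounds come from a speculative algorithm that needs no quantitative assumption on individual layers.

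## 1 Introduction

Pipeline parallelism assigns the layers of a model to different computing units [2]. Part of its appeal is that units exchange activations, which are much smaller than the parameter vector. Its minimax theory was started by Colin, Dos Santos and Scaman [1]. For smooth objectives, they proved that the optimal time is $\Delta N$, where $N$ is the number of gradients needed on a single machine. For non-smooth convex objectives, they proved a lower bound of order $N+\Delta\sqrt N$, and gave an algorithm, PPRS, with time $O(N+\Delta d^{1/4}\sqrt N)$ in dimension $d$.

These bounds ignore the size of the activations, yet narrow activations give information away. If the first layer has $w$ outputs, its unit can find a $w$-dimensional subspace containing the gradient without waiting for any other unit. One might hope that a fixed width removes the factor $\Delta$ as $\varepsilon\to0$, since the classical hard functions use more and more directions.

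This paper measures how much can be gained. Write $\ell=1+(\log_2\Delta)/w$. For small $\varepsilon$, the worst-case speedup over the sequential time $\Delta N$ is as follows.

| Objective | $N$ | Achievable | Limit |
|---|---|---|---|
| smooth non-convex | $\beta D/\varepsilon^2$ | $\Omega(\ell)$ | $O(\ell)$ |
| smooth convex | $\sqrt{\beta R^2/\varepsilon}$ | $\Omega(\ell)$ | $O(\Delta^{1/(w-6)})$ |
| non-smooth convex | $(LR/\varepsilon)^2$ | $\Omega(\ell)$ | $O(\Delta^{2/(w-6)})$ |

The last column requires $w$ to exceed an absolute constant.

**Related work.** The closest work is [1]. Ilin and Richtárik [3] analyze the convergence of a particular asynchronous pipeline method. Lower bounds are known for parallel or delayed gradient oracles [4, 5, 6, 7], but they give no access to individual layers, and our algorithm shows that they do not transfer to narrow pipelines.

Our constructions borrow Nemirovski's shifted maximum [4], random rotations and the confinement of large queries [8, 9], Vavasis's descent path cut into a constant slope [10], and the use of chained secrets to force sequential work [11]. The new task is to pass a hard objective through a few scalars without letting the first unit solve it alone.

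Our algorithm combines speculative evaluation, known to give logarithmic speedups for simulated annealing and Markov chains [12, 13], with unbiased gradient quantization [14]. Its convergence analysis follows standard stochastic gradient arguments [15, 16].

## 2 Narrow pipeline optimization setting

**Optimization problem.** A *pipeline of depth $\Delta\ge2$ and width $w$* consists of continuously differentiable layers
$$f_1:\mathbb R^d\to\mathbb R^w,\qquad f_2,\dots,f_{\Delta-1}:\mathbb R^w\to\mathbb R^w,\qquad f_\Delta:\mathbb R^w\to\mathbb R .$$
We minimize $F=f_\Delta\circ\dots\circ f_1$ over $\mathbb R^d$. Section 5 allows parameters in every layer.

**Regularity assumptions.** As in [1], the quantitative assumptions concern $F$ only. We consider three classes.

1. **Smooth non-convex:** $\nabla F$ is $\beta$-Lipschitz and $F(0)-\inf F\le D$. The goal is $\|\nabla F(\theta)\|\le\varepsilon$.
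2. **Smooth convex:** $F$ is convex, $\nabla F$ is $\beta$-Lipschitz, and some minimizer has norm at most $R$. The goal is $F(\theta)-\min F\le\varepsilon$.
3. **Non-smooth convex:** as in class 2, but the bound on smoothness is replaced by $L$-Lipschitz continuity of $F$.

In each class $N$ is given by the table, and we assume $N\ge1$.

**Optimization procedure.** At each time step, every unit $a$ performs one forward pass $f_a(u)$ or one backward pass $Df_a(u)^\top v$. Memory is shared and communication is free. The vectors $u,v$ and the final output may depend arbitrarily on earlier answers and on a random seed. Thus we drop the span condition of [1].

Let $\mathcal T$ be the least time within which, in every dimension $d$, some procedure succeeds with probability at least $2/3$ on every pipeline of the class. Sequential backpropagation gives $\mathcal T=O(\Delta N)$. The letters $c,C$ and all asymptotic notation refer to absolute constants.

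## 3 Smooth optimization problems

### 3.1 Lower bounds

**Theorem 1 (Non-convex lower bound).** *There is an absolute constant $w_0$ such that, for $w\ge w_0$ and $N\ge C\ell$, the smooth non-convex class satisfies*
$$\mathcal T=\Omega(\Delta N/\ell).$$

**Theorem 2 (Convex lower bound).** *For $w\ge7$ and $N\ge C\Delta^{1/(w-6)}$, the smooth convex class satisfies*
$$\mathcal T=\Omega\big(\Delta^{1-1/(w-6)}N\big).$$

Both proofs divide the optimization into stages, each protected by one of at least $100\Delta$ keys. The first layer recognizes a correct key, but otherwise behaves in the same way for all keys. The last layer reveals the key only after receiving a password that takes $\Delta-1$ steps to obtain.

In the convex case, a key selects a narrow descent cone in dimension $w-5$. Theorem 1 needs more. We build $2^{\Omega(w\ell)}$ functions that depend on the same $w$ features, have bounded Hessians and initial gap $O(\ell)$, and have disjoint sets of approximate stationary points. Complete proofs are in Appendices B to D.

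### 3.2 Optimal algorithm

Let $U(x)\in\mathbb R^{d\times w}$ be the Gram–Schmidt basis of the rows of $Df_1(x)$, padded with zero columns. The first unit obtains it in $w$ steps, and $\nabla F(x)=U(x)U(x)^\top\nabla F(x)$.

**Quantized gradients.** At iterate $x_t$, with $g_t=\nabla F(x_t)$ and $U_t=U(x_t)$, set
$$n_t=\Big\lfloor \frac{\sqrt w}{\nu_t}U_t^\top g_t+\zeta_t\Big\rfloor\in\mathbb Z^w,\qquad G_t=\frac{\nu_t}{\sqrt w}U_tn_t. \tag{1}$$
Here $\nu_t>0$ is a prescribed tolerance, and the $\zeta_t$ are independent and uniform on $[0,1)^w$. We run a stochastic gradient method with $G_t$, accelerated in the smooth convex case. Each coordinate $n$ of $n_t$ is encoded by a sign bit, $|n|$ ones and a zero. The concatenation of these codewords is the *transcript*. The first unit can reconstruct the iterates from the transcript alone.

> **Algorithm 1 (Speculative pipelining).** Draw all $\zeta_t$ and set $K=\lceil\frac12\log_2\Delta\rceil$. Repeat the following round.
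>
> 1. For every extension of the known transcript by at most $K$ bits, compute the resulting current iterate and its matrix $U$ on the first unit.
> 2. Stream these iterates through the pipeline to obtain their gradients.
> 3. Use (1) to read off the next $K$ true bits, one after another.

**Theorem 3.** *In both smooth classes, $\mathcal T=O(\Delta+\Delta N/\ell)$.*

A round takes time $O(\Delta)$ when $w\le\log_2\Delta$, and the whole transcript has expected length $O(wN)$. The parameters and the proof are in Appendix A. By Theorem 1, the bound is optimal in the non-convex case.

**Remark.** Smooth objectives therefore do benefit from pipelining when $w=o(\log\Delta)$, in every dimension.

## 4 Non-smooth optimization problems

**Theorem 4.** *The non-smooth convex class satisfies $\mathcal T=O(\Delta+\Delta N/\ell)$. For $w\ge7$ and $N\ge C\Delta^{2/(w-6)}$, it also satisfies*
$$\mathcal T=\Omega\big(\Delta^{1-2/(w-6)}N\big).$$

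The lower bound rescales the instance of Theorem 2, and the upper bound uses Algorithm 1. In particular, the rate $N+\Delta\sqrt N$ left possible by [1] is unattainable in high dimension already at width 9.

**Corollary (Critical width).** *In each of the three classes, let $\varepsilon\to0$ and then $\Delta\to\infty$, with $w=w(\Delta)$. The speedup $\Delta N/\mathcal T$ stays bounded if and only if $w=\Omega(\log\Delta)$.*

Indeed, $\ell$ and $\Delta^{2/(w-6)}$ are bounded when $w=\Omega(\log\Delta)$, and $\ell$ is unbounded otherwise.

## 5 Parameters in every layer

In network training, layer $a$ computes $z_a=f_a(z_{a-1},\theta_a)$ from its own parameters $\theta_a$, whose dimension is arbitrary. A backward pass returns the products with both partial Jacobians. This model contains that of Section 2, so all our lower bounds apply to it.

**Theorem 5.** *With parameters in every layer, $\mathcal T=O(\Delta+\Delta N/\sqrt\ell)$ in all three classes.*

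The proof, in Appendix A, cuts the pipeline into about $\sqrt\ell$ segments and speculates at their boundaries. The corollary therefore holds unchanged in this model.

## 6 Conclusion

Logarithmic width is necessary and sufficient for the depth to multiply the iteration complexity in the worst case. Below this threshold, the optimal speedup for smooth non-convex objectives is $\Theta(\log\Delta/w)$ for every $w\ge w_0$.

The exact speedup below the threshold remains open for convex objectives and for parameters in every layer. Our constants are very large. Our hard layers are infinitely differentiable, but their derivatives are not uniformly bounded, so the lower bounds do not cover pipelines in which each layer must be well conditioned.

# Supplementary material

## A Proofs of the upper bounds

If $w>\log_2\Delta$, then $\ell<2$ and sequential backpropagation suffices. Assume $w\le\log_2\Delta$.

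For $\zeta$ uniform on $[0,1)$, the integer $\lfloor a+\zeta\rfloor$ has mean $a$, variance at most 1 and mean absolute value $|a|$. Hence, conditionally on the past,
$$\mathbb EG_t=g_t,\qquad \mathbb E\|G_t\|^2\le\|g_t\|^2+\nu_t^2,\qquad \mathbb E\|n_t\|_1\le w\|g_t\|/\nu_t. \tag{2}$$
If $F$ is $\beta$-smooth, it follows that
$$\mathbb EF(x_t-G_t/\beta)\le F(x_t)-\frac{\|g_t\|^2-\nu_t^2}{2\beta}. \tag{3}$$
For each class we give a method, started at 0, that has expected error at most $\varepsilon/6$ after $T=O(N)$ iterations and satisfies
$$\sum_{t<T}\mathbb E\|g_t\|^2/\nu_t^2\le5T. \tag{4}$$

**Smooth non-convex case.** Take $x_{t+1}=x_t-G_t/\beta$ and $\nu_t^2=2\beta D/T$. Summing (3) gives $\frac1T\sum_t\mathbb E\|g_t\|^2\le4\beta D/T$, which implies (4). Output a uniformly random iterate.

**Non-smooth convex case.** Take $\nu_t=L$, so that (4) holds. Let $x_{t+1}=x_t-\eta G_t$ with $\eta=R/(L\sqrt T)$, and let $\theta^*$ be a minimizer of norm at most $R$. Expanding $\|x_{t+1}-\theta^*\|^2$ and summing bounds the expected error of the average iterate by $R^2/(2\eta T)+\eta L^2\le2LR/\sqrt T$.

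**Smooth convex case.** Let $A_t=t(t+1)/(8\beta)$, $a_t=A_{t+1}-A_t$ and $\nu_t^2=\beta R^2/(TA_{t+1})$. Iterate
$$x_t=\frac{A_ty_t+a_tz_t}{A_{t+1}},\qquad y_{t+1}=x_t-G_t/\beta,\qquad z_{t+1}=z_t-a_tG_t .$$
Put $F^*=F(\theta^*)$ and $\Psi_t=A_t(F(y_t)-F^*)+\frac12\|z_t-\theta^*\|^2$. Convexity gives
$$A_{t+1}(F(x_t)-F^*)\le A_t(F(y_t)-F^*)+a_t\langle g_t,z_t-\theta^*\rangle .$$
With (2), (3) and $a_t^2\le A_{t+1}/(2\beta)$, we obtain
$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\frac{A_{t+1}}{4\beta}\big(3\nu_t^2-\mathbb E\|g_t\|^2\big)=\frac{R^2}{4T}\Big(3-\frac{\mathbb E\|g_t\|^2}{\nu_t^2}\Big).$$
Since $\Psi_0\le R^2/2$, summation gives both (4) and $\mathbb EF(y_T)-F^*\le10\beta R^2/T^2$.

**Running time.** Iteration $t$ contributes $2w+\|n_t\|_1$ bits. By (2), (4) and Cauchy–Schwarz, the expected transcript length is at most $5wT$.

A round involves at most $2^{K+1}\le4\sqrt\Delta$ iterates, so it takes time $O(w\sqrt\Delta+\Delta)=O(\Delta)$. It reveals $K$ true bits, because each bit is determined by the gradient at the iterate decoded from the preceding true bits, and step 2 has computed that gradient.

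Stop after $\lceil30wT/K\rceil$ rounds. By Markov's inequality, the run is unfinished with probability at most $1/6$, and inaccurate with probability at most $1/6$. This proves Theorem 3 and the upper bound of Theorem 4. ∎

**Proof of Theorem 5.** Cut the pipeline into $p=\lceil\sqrt{K/w}\rceil$ segments of length $O(\Delta/p)$. The gradient block of a segment lies in the row space of the Jacobian of its output with respect to its own parameters. We may therefore use a block-diagonal $U$ with $pw$ columns. The analysis above, with $pw$ in place of $w$, gives $O(1+pwN/K)=O(1+N/\sqrt\ell)$ rounds.

It remains to implement step 1. Each iteration uses at least $2pw$ bits, so an extension completes at most $1+K/(2pw)=O(p)$ iterations. Let job $(a,i)$ compute the outputs and the blocks of $U$ of segment $a$, at all speculative iterates that are $i$ iterations ahead. Its inputs come from job $(a-1,i)$. Its parameters are known after job $(a,i-1)$, because all updates are blockwise. By streaming, it takes time $O(\Delta/p+w2^K)$.

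Jobs with equal $a+i$ use different segments and run simultaneously. A round thus takes time $O(\Delta+pw2^K)=O(\Delta)$. ∎

## B From keyed objectives to narrow pipelines

From now on, "smooth" without a constant means $C^\infty$. Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $\chi(s)+\chi(1-s)=1$. Define
$$\phi(s)=\int_{-\infty}^s\chi(v+1)\,dv,\qquad \operatorname{sel}(s)=\chi(2-8|s|).$$
The function $\phi$ is convex, vanishes for $s\le-1$ and equals $s+\frac12$ for $s\ge0$. The selector equals 1 near 0 and vanishes for $|s|\ge\frac14$.

We also use a packing bound. For $k\ge2$ and $0<\alpha\le\frac12$, the unit sphere of $\mathbb R^k$ contains at least $(2\alpha)^{-(k-1)}$ points at mutual distance at least $2\alpha$. To see this, take a maximal such set in the unit ball of $\mathbb R^{k-1}$, compare volumes, and lift it to a hemisphere.

Let $M\ge2$, let $Y$ be a Euclidean space, and let $(O_\sigma)_{\sigma\in\Sigma}$ be disjoint subsets of $Y$, with $\Sigma$ finite and $|\Sigma|\ge100\Delta$. Suppose that, for every $d$ and all keys $\sigma_1,\dots,\sigma_M\in\Sigma$, we have smooth functions $F_j,r_j\in\mathbb R$ and $z_j\in\mathbb R^m$ of $(\theta,y_1,\dots,y_M)\in\mathbb R^d\times Y^M$ such that:

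- **(H1)** $F_0$ depends only on $\theta$. For $j\ge1$, $r_j$ and $z_j$ depend only on $\theta$, $y_{\le j}$ and $\sigma_{<j}$. Moreover $F_j=h_{j,\sigma_j}(z_j)$ for fixed smooth functions $h_{j,\sigma}$.
- **(H2)** $F_j=F_{j-1}$ wherever $r_j\le2$.
- **(H3)** If $J\ge1$, $y_J\notin O_{\sigma_J}$, and $\|y_j\|\le\delta\|\theta\|$ for all $j>J$, then $r_j<0$ for all $j>J$. Here $\delta>0$ is independent of $d$ and of the keys.

Draw the keys independently and uniformly. Substitute $y_j=V_j^\top\theta$, where $(V_1,\dots,V_M)$ is a uniformly random isometric embedding of $Y^M$ into $\mathbb R^d$.

**Lemma 1.** *For large $d$, there is a random pipeline of depth $\Delta$ and width $m+3$ that computes $F_M$ and has the following property. For any procedure running for time $T<(\Delta-1)(M-1)/2$, the output satisfies $\|y_M\|\le\delta\|\theta\|$ with probability at least $0.9$.*

*Proof.* **The layers.** Define
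$$g_j=\chi(r_j-1)\prod_{i>j}(1-\chi(r_i)),\qquad \omega=\sum_j\chi(2g_j-1).$$
At every point, at most one $g_j$ is nonzero. For $1\le a<\Delta$, draw independent passwords $P_{a,j}$ uniformly from $\{jn+1,\dots,jn+n\}$, with $n$ large. Set
$$f_1(\theta)=\Big((1-\omega)F_M,\ \omega,\ \sum_j\chi(2g_j)z_j,\ \sum_j\chi(2g_j)P_{1,j}\Big),$$
$$f_a(A,\omega,z,p)=\Big(A,\ \omega,\ z,\ \sum_j\operatorname{sel}(p-P_{a-1,j})P_{a,j}\Big)\qquad(1<a<\Delta),$$
$$f_\Delta(A,\omega,z,p)=A+\omega\sum_j\operatorname{sel}(p-P_{\Delta-1,j})\,h_{j,\sigma_j}(z).$$

If $\omega=0$, the composition equals $F_M$. Otherwise some $g_j>\frac12$, so the last layer receives $z_j$ and $P_{\Delta-1,j}$. It returns $(1-\omega)F_M+\omega F_j$. This equals $F_M$ by (H2), since $r_i<1$ for all $i>j$.

Define $f_1^J$ like $f_1$, but restrict all sums and products to indices at most $J$, and replace $F_M$ by $F_{J-1}$. By (H1), it depends only on $V_{\le J}$, $\sigma_{<J}$ and $P_{1,\le J}$. Moreover,
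$$f_1=f_1^J\quad\text{on the open set }\{r_j<0\text{ for all }j>J\}. \tag{5}$$
Indeed $F_M=F_J$ on this set, and either $F_J=F_{J-1}$, or $r_J>2$ and $\omega=1$.

**A simulated run.** Fix the seed. Extend the procedure so that every unit is queried at every step forever, and so that the output is the query to unit 1 at step $T+1$.

We simulate it in stages $J=1,\dots,M-1$, each of at most $\Delta-1$ steps. At step $i$ of stage $J$:

- If the query to unit 1 has $y_J\in O_{\sigma_J}$, the stage *aborts*. All current queries are left unanswered and resubmitted in the next stage.
- Otherwise, unit 1 answers with $f_1^J$. Unit $a\ge2$ keeps only the terms $j<J$ of its sum, together with the term $j=J$ if $a\le i$.

Let $\mathcal D_J=(V_{\le J},\sigma_{<J},P_{\cdot,<J})$. By induction, the history before stage $J$ is a function of $\mathcal D_J$. Consider the $\Delta-1$ steps that this stage would perform if aborts were ignored. The queries at step $i$ depend only on $\mathcal D_J$ and $P_{1,J},\dots,P_{i-1,J}$. They do not depend on $\sigma_J$, because unit $\Delta$ never keeps the term $j=J$. This has three consequences.

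1. The stage aborts with probability at most $(\Delta-1)/|\Sigma|\le0.01$.
2. A query $\theta$ to unit 1 has $\|V_j^\top\theta\|>\delta\|\theta\|$ for a given $j>J$ with probability at most $\dim Y/(\delta^2(d-M\dim Y))$. This is Markov's inequality, since $V_j$ is conditionally uniform in the orthogonal complement of $V_{\le J}$.
3. The last coordinate of a query to unit $a\ge2$ is within $\frac13$ of the password $P_{a-1,j}$ of a given omitted term with probability at most $1/n$.

For large $d$ and $n$, no event of type 2 or 3 occurs in any stage, with probability at least $0.95$. In that case (H3) and (5) show that the simulated and true layers agree near every answered query, so the two runs coincide.

By Markov's inequality, with probability at least $0.98$ at most half of the stages abort. Then at least $(\Delta-1)(M-1)/2$ steps are answered, including step $T+1$. Since that step lies in a stage $J<M$, the output satisfies $\|y_M\|\le\delta\|\theta\|$. ∎

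Rescaling the input and the value of the objective, or padding the activations with zeros, does not affect the lemma. By averaging, each procedure fails with probability at least $0.9$ on some fixed pipeline whenever the displayed condition implies failure.

## C Proofs of the convex lower bounds

**Construction.** Let $k=w-5$ and $\alpha=\frac12(100\Delta)^{-1/(k-1)}$. Let $\Sigma$ be a $2\alpha$-separated set of at least $100\Delta$ unit vectors of $Y=\mathbb R^k$. Define
$$a_\sigma(y)=\sqrt{1+\|y-\langle\sigma,y\rangle\sigma\|^2}-\alpha\langle\sigma,y\rangle,\qquad O_\sigma=\{a_\sigma\le0\}.$$
The function $a_\sigma$ is convex, 2-Lipschitz and 1-smooth, and it is at most $2\sqrt{1+\|y\|^2}$. Points of $O_\sigma$ make an angle less than $\alpha$ with $\sigma$, so these sets are disjoint.

Set $\rho=20M/\alpha$ and $B=3\sqrt{1+M\rho^2}+20M=O(M^{3/2}/\alpha)$. Define
$$v_j=a_{\sigma_j}(y_j)-7j,\qquad c_0=3\sqrt{1+\|\theta\|^2}-B,\qquad c_j=c_{j-1}-1+\phi(v_j-c_{j-1}),$$
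$$F_j=\log\Big(\sum_{i=0}^{j-1}e^{c_i}+e^{c_j}\sum_{i=0}^{M-j}e^{-i}\Big).$$
Then
$$\max(c_{j-1},v_j)-1\le c_j\le\max(c_{j-1},v_j)-\tfrac12. \tag{6}$$

**Regularity.** The map $(u,v)\mapsto u+\phi(v-u)$ is convex, and its partial derivatives are nonnegative with sum 1. Hence every $c_j$, and also $F_M=\log\sum_je^{c_j}$, is convex and 3-Lipschitz in $\theta$.

At a fixed point, let $H_j=\|\nabla^2c_j\|$ and $p_j=\phi'(v_j-c_{j-1})$. We have $H_0\le3$, and the chain rule gives $H_j\le(1-p_j)H_{j-1}+C$. If $p_j<1$, then $v_j<c_{j-1}$, so $c_j\le c_{j-1}-\frac12$. Therefore
$$e^{c_j}H_j\le e^{-1/2}e^{c_{j-1}}H_{j-1}+Ce^{c_j}.$$
Summing gives $\sum_je^{c_j}H_j=O(\sum_je^{c_j})$. Consequently
$$\|\nabla^2F_M\|\le\frac{\sum_je^{c_j}H_j}{\sum_je^{c_j}}+9=O(1).$$

**Hypotheses of Lemma 1.** Take $\delta=1/B$ and
$$z_j=\Big(\log\sum_{i<j}e^{c_i},\ c_{j-1},\ y_j\Big),\qquad r_j=2\sqrt{1+\|y_j\|^2}-7j-c_{j-1}+3 .$$
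Then (H1) holds with $m=k+2$, so the width is $w$. If $r_j\le2$, then $v_j\le c_{j-1}-1$, so $c_j=c_{j-1}-1$. This gives (H2).

For (H3), let $j>J$ and use (6).

- If $\|\theta\|\le B$, then $\|y_j\|\le1$. Since $v_J>-7J$, we have $c_{j-1}>-7J-(j-J)$. Thus $r_j<6-6(j-J)\le0$.
- If $\|\theta\|>B$, then $c_{j-1}\ge c_0-j$ gives $r_j\le B-\|\theta\|+3-6j<0$.

**Optimality gap.** At $\theta=\rho\sum_jV_j\sigma_j$, both $c_0$ and all $v_j$ are at most $-20M$. Hence $\min F_M\le-20M+\log(M+1)\le-19M$.

If $\|\theta\|\ge B$, then $F_M\ge c_0>0$. In particular, the minimizers have norm less than $B$. If $\|\theta\|<B$ and $\|y_M\|\le\delta\|\theta\|$, then $a_{\sigma_M}(y_M)\ge0$ and $F_M\ge c_M\ge-7M-1$. In both cases, the output described by Lemma 1 has error at least $11M$.

**Rescaling.** The function $\frac\varepsilon MF_M(B\theta/R)$ has a minimizer of norm at most $R$, and the error becomes at least $11\varepsilon$. Its smoothness constant is $O(\varepsilon M^2/(\alpha R)^2)$, and its Lipschitz constant is $O(\varepsilon\sqrt M/(\alpha R))$.

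We may thus take $M=\lfloor c\alpha N\rfloor$ in Theorem 2 and $M=\lfloor c\alpha^2N\rfloor$ in Theorem 4. The assumptions on $N$ ensure $M\ge2$, and Lemma 1 gives $\mathcal T=\Omega(\Delta M)$. ∎

## D Proof of the non-convex lower bound

### D.1 Families with few common features

A finite family $(u_\sigma)$ of functions on an open set has *rank at most $r$* if $u_\sigma=h_\sigma\circ\pi$, for smooth functions $h_\sigma:\mathbb R^r\to\mathbb R$ and a single smooth map $\pi$. Rank is subadditive under termwise sums.

**Lemma 2.**

*(a) Suppose the domain has a finite open cover that splits into two classes, each consisting of pairwise disjoint sets. If the rank is at most $r$ on each set, it is at most $2r+4$ on the domain.*

*(b) The same bound holds if the rank is at most $r$ near each of finitely many disjoint closed sets, and outside their union the family is locally constant with finitely many values.*

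*Proof.* Index the sets of the cover by integers $a$, with factorizations $h_{a,\sigma}\circ\pi_a$. Take a subordinate smooth partition of unity $(\omega_a)$. Take smooth functions $\hat\omega_a$, supported in the same open sets and equal to 1 on the support of $\omega_a$.

For each class, use the $r+2$ features $\omega=\sum_a\omega_a$, $\iota=\sum_aa\hat\omega_a$ and $z=\sum_a\hat\omega_a\pi_a$, with sums over that class. Then
$$\sum_a\omega_au_\sigma=\omega\sum_a\operatorname{sel}(\iota-a)\,h_{a,\sigma}(z).$$
Adding the two classes proves (a).

For (b), take disjoint neighborhoods of the closed sets as one class. Take the level sets of the family outside the closed sets as the other. ∎

### D.2 Hiding a long key

Set $b=10^8$, $\lambda=10^7$ and $\rho_i=2b\lambda^i$. The relevant relation is $\sqrt b\ll\lambda<b$.

**Lemma 3.** *There is an absolute constant $\eta>0$ with the following property. For all $k\ge2$ and $h\ge0$, there are a Euclidean space $Y$, a set $\Sigma$ of size $2^{(k-1)b^h}$, points $p_\sigma\in Y$, and smooth nonnegative functions $W,\psi,u_\sigma$ on $Y$ such that:*

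1. *$W$ is $O(1)$-Lipschitz, $\psi=O(1)$ and $u_\sigma=O(b^h)$. Their Hessians are $O(1)$. Both $W$ and $u_\sigma$ vanish on the unit ball.*
2. *The points $p_\sigma$ and the origin are pairwise at distance at least $50\rho_h$.*
3. *If $\|y-p_\sigma\|>3$, some unit vector $e$ satisfies $\partial_e(W-\psi-u_\sigma)(y)\le-\eta$ and $\langle e,y\rangle\le Cb^h$.*
4. *The family $(u_\sigma)$ has rank $O(k)$.*

*Proof.* Write $y=(t,x)$. We call the scalar $t$ the *clock*. It is an optimization variable, unrelated to running time. A key is a word of $b^h$ letters, taken from an alphabet of $2^{k-1}$ unit vectors of $\mathbb R^k$ at mutual distance at least $\frac12$.

We describe $u_\sigma(t,\cdot)$ as $t$ increases. It has a peak that rises at rate 2 and travels according to the key. A tall peak cannot turn quickly with a bounded Hessian, so its height is repeatedly stored in wide, stationary plateaus.

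**Peaks.** Let $\Phi(s)=\phi(s-2)$ and $\Lambda(a,s)=2\phi(a-1-\Phi(s))$. Then $\Lambda=0$ if $a\le0$ or $s\ge a+2$. Moreover,
$$\partial_a\Lambda=2\quad\text{if }s\le2\le a,\qquad\qquad \partial_a\Lambda=-\partial_s\Lambda\quad\text{if }s\ge2. \tag{7}$$

A *peak* with center $c$ is a function $\Lambda(a,s)+S(s)$ of $s=\|x-c\|$. Its *age* $a$ grows at unit rate with the clock. The function $S$ is a sum of *terraces* $A_j\chi(2-s/\rho_j)$, with heights $A_j\ge0$ and distinct levels $j$.

**Moves.** For $t\le6$, let $u_\sigma=\Lambda(t-2,\|x\|)$. At $t=6$ we start a *move of level $h$*, defined recursively below. A move acts on the current peak and leaves the other existing summands of $u_\sigma$ unchanged. Each move owns a separate block of coordinates of $x$.

Moves consist of phases. A phase of level $i$ lasts $\lambda^i$. During it, $\tau$ denotes the elapsed clock and $\gamma=\chi(3\tau/\lambda^i-1)$. The *prefix* is the word formed by all letters read so far.

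A move of level 0 has block $\mathbb R^k$ and a single phase.

- **Branch.** Read the next letter $v$, and translate the peak by $100\rho_0\gamma v$.

A move of level $i\ge1$ has three phases of level $i$ and a recursive part. Let $c_0$ and $a$ be the initial center and age.

- **Spread.** With $\xi=(1-\gamma)\tau+10\rho_i\gamma$, replace the peak by $\Lambda(\tau,s)+P$, where
$$P=\Lambda(a+\xi,s)-\Lambda(\xi,s)+S(s-10\rho_i\gamma).$$
The first term is the new peak, of age $\tau$ and without terraces. After this phase $P$ stays fixed. We call it a *plateau* and denote its value at $c_0$ by $A$.
- **Recurse.** Perform $b$ moves of level $i-1$.
- **Carry.** The block of this move has one basis vector for each possible current prefix. Let $e$ be that of the actual prefix. Translate the peak by $100\rho_i\gamma e$. Add the term $(A-P)q$, where $q=\chi(2-\|x-c\|/\rho_i)$ and $c$ is the moving center.
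- **Erase.** The term $(A-P)q$ now equals $Aq$, and becomes a terrace of the peak. Replace $P$ by $(1-\gamma)P$.

Durations satisfy $T_0=1$ and $T_i=bT_{i-1}+3\lambda^i$, so $T_i\le2b^i$. The top move ends at $T=6+T_h$, with some age $a$ and center $c_\sigma$. For $t=T+\tau\ge T$, we keep the final peak with age $a+\tau-\phi(\tau-1)$, which is constant for $\tau\ge1$. Set $p_\sigma=(T,c_\sigma)$.

**Geometry.** We record three facts.

*(G1) Sizes.* Every spread resets the age. The age is therefore at most $\lambda+b\le\rho_0$ during a branch. During a phase of level $i\ge1$, it is at most
$$\lambda+b+2\sum_{j=1}^i\lambda^j\le\rho_{i-1}.$$
So the peak is supported within radius $2\rho_i$ at the start and end of a level-$i$ move, and within radius $2\rho_{i-1}$ during its carry. The age is at least 2 except at the beginning of a spread.

Since $\phi'$ is nondecreasing, $P$ is nonincreasing in $s$. It vanishes for $s\ge12\rho_i$ and, once fixed, equals $A$ for $s\le10\rho_i$. We call the closed annulus between these radii its *wall*.

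*(G2) Containment.* All terms of a level-$i$ move are supported within $200\rho_i$ of its initial center, and those of its submoves within $\rho_i$. This follows by induction. The submoves have orthogonal displacements, so they stay within $200(\sqrt b+1)\rho_{i-1}\le\rho_i$. The three phases stay within $103\rho_i$.

In particular, all enclosing plateaus are constant wherever a move acts. Also, $(A-P)q=0$ when a carry starts, and $Pq=0$ when it ends. As $\gamma$ is constant on the first and last thirds of each phase, consecutive formulas agree near their junction. Hence $u_\sigma$ is smooth.

*(G3) Separation.* At the start and end of a level-$i$ move, the centers of distinct prefixes are at least $50\rho_i$ apart.

At the end of a move of level $i\ge1$, this is ensured by the carry. At the end of a branch, it follows from the separation of the letters or from the earlier separation. At the start of a move, either no letter has been read, or the centers are those left by a move of level at least $i$.

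Since the last translation also gives $\|c_\sigma\|\ge100\rho_h$, property 2 follows.

**Derivative bounds.** During the top move, the value of $u_\sigma$ at the center grows at rate exactly 2. The height of a level-$i$ plateau was accumulated during the enclosing move, or is $O(1)$ at the top level. Thus plateaus and terraces of level $i$ have height $O(b^i)$, and $0\le u_\sigma\le Cb^h$.

A level-$j$ terrace has gradient $O((b/\lambda)^j)$ and Hessian $O((b/\lambda^2)^j)$. This remains true when it is spread, since it is constant for $s\le\rho_j$. The function $\Lambda(a,\|x\|)$ has bounded first and second derivatives. Summing over $j\le i$, every peak or plateau in a level-$i$ phase has value $O(\lambda^{2i})$, gradient $O(\lambda^i)$ and Hessian $O(1)$.

Translations and radial shifts have speed $O(1)$ and acceleration $O(\lambda^{-i})$. The factors $q$ and $\gamma$ have first derivatives $O(\lambda^{-i})$ and second derivatives $O(\lambda^{-2i})$. The chain and product rules now bound the Hessian in $(t,x)$ of each term of the phase by $O(1)$. By (G2), at most one enclosing plateau is nonconstant near any point. Hence $\|\nabla^2u_\sigma\|=O(1)$.

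**The clock derivative.** Call $\{\|x-c\|\le2\}$ the *core*. We claim that, for $6\le t\le T$ and an absolute constant $C_0\ge1$,
$$\partial_tu_\sigma\le C_0\|\nabla_xu_\sigma\|\ \text{ outside the core},\qquad \partial_tu_\sigma\ge2-C_0\|\nabla_xu_\sigma\|\ \text{ in the core}. \tag{8}$$
By (G2), enclosing plateaus can be ignored.

During a spread, all terms are concentric and nonincreasing in $s$, so their gradients do not cancel. By (7), outside the core each term travels outward at bounded speed. This gives the first inequality. In the core, $\partial_tu_\sigma\ge2$: for $\tau\le2$ the sum equals the old peak, and for $\tau\ge2$ the new peak contributes 2 while $\partial_tP\ge0$.

In the other phases, all terms but the peak have a constant sum near the support of the peak. There (8) follows from (7) and the bounded speed of translation. Away from the peak, $\partial_tu_\sigma\le0$ except during a carry, where
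$$\partial_tu_\sigma=-\|\dot c\|(A-P)\,\partial_eq,\qquad \partial_eu_\sigma=(1-q)\,\partial_eP+(A-P)\,\partial_eq .$$
If $\partial_eq\ge0$, then $\partial_tu_\sigma\le0$. Otherwise $\langle e,x-c_0\rangle\ge\langle e,x-c\rangle>0$, so $\partial_eP\le0$. This gives $\partial_tu_\sigma\le\|\dot c\|\,|\partial_eu_\sigma|$ and proves (8).

By (7), the first inequality of (8) also holds for $t\ge T$. For $t\ge T+1$, we have $\partial_tu_\sigma=0$ everywhere.

**Properties 1 and 3.** Let $\eta=1/(4C_0)$ and $W=\Phi(|t|)+\eta\Phi(\|x\|)$. Let $\psi$ be a fixed smooth, nonnegative, nondecreasing function of $t$, with $\psi'=2$ on $[-2,4]$ and $\psi'=0$ outside $[-3,5]$. Property 1 now holds.

Put $E=W-\psi-u_\sigma$, and suppose $\|y-p_\sigma\|>3$. This excludes the core when $T\le t\le T+1$.

- If $t\le4$, then $\partial_tE\le-1$.
- If $4\le t\le6$, then $\partial_tE\le-1$ in the core. Outside it, the radial derivative in $x$ is at least $\eta$.
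- If $t\ge6$ and $\|\nabla_xu_\sigma\|\ge2\eta$, then $\|\nabla_xE\|\ge\eta$.
- If $t\ge6$ and $\|\nabla_xu_\sigma\|<2\eta$, then $\partial_tu_\sigma\notin(\frac12,\frac32)$ by the preceding paragraph. Hence $|\partial_tE|\ge\frac12$.

Thus $\|\nabla E\|\ge\eta$. If $-3\le t\le T+1$ and $\|x\|\le200\rho_h$, then $\|y\|=O(b^h)$, and the normalized negative gradient satisfies property 3. Otherwise, move the variable that violates its bound toward zero. This leaves $\psi$ and $u_\sigma$ unchanged, decreases $W$ at rate at least $\eta$, and has $\langle e,y\rangle\le0$.

**Property 4.** Enlarge the clock interval of each phase by $\frac14$ on both sides, and do the same for the initial and final half-lines. Each formula remains valid on its enlarged interval, and alternate intervals are disjoint. By Lemma 2(a), it suffices to bound the rank on each resulting slab. We apply Lemma 2(b) to each of a bounded number of summands.

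*The sum of the enclosing plateaus.* At a given level, the plateaus of distinct prefixes have disjoint supports, by (G1) and (G3). By (G2), each plateau lies strictly inside the flat part of those enclosing it. So all walls, over all levels and prefixes, are pairwise disjoint. Near a wall, the sum for any key is a constant, or a constant plus the plateau of that wall. The rank is $O(1)$.

*The terms of a spread, an erase or a half-line.* Each term is determined by a prefix, and distinct prefixes give disjoint supports by (G1) and (G3). The rank is $O(1)$.

*The terms of a carry.* The same argument applies to $P$ and to the peak. On the support of $(A-P)q$, we have $\|x-c_0\|\ge10\rho_i$ and $\|x-c\|\le2\rho_i$. By (G2), the carry has then covered a distance of at least $7\rho_i$. Distinct prefixes travel in orthogonal directions, so these supports are disjoint too. The rank is $O(1)$.

*The peak during a branch.* Let $c_0$ be the center for a given prefix before the branch. Whatever the next letter, the peak vanishes unless the projection of $x$ orthogonal to the new block is within $2\rho_0$ of $c_0$. These closed sets are disjoint by (G3). Near each of them, the peak of any key is a smooth function of $t$, $\|x-c_0\|^2$ and the $k$ new coordinates. The rank is $O(k)$.

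Subadditivity completes the proof. ∎

### D.3 Proof of Theorem 1

Let $\pi$ be the feature map given by property 4. For $w\ge w_0$, we can choose $k\ge2$ with $k=\Theta(w)$ such that $\pi$ has at most $w-5$ coordinates. Let $h_0$ be a large absolute constant, and let $h\ge h_0$ be minimal with $|\Sigma|\ge100\Delta$. Then $b^h=O(\ell)$.

**Construction.** Set $o_0=1$ and $o_j=\chi(2-\|y_j-p_{\sigma_j}\|/\rho_h)$. Define
$$E_j=W(y_j)-o_{j-1}\psi(y_j)-u_{\sigma_j}(y_j),\qquad G=\sum_{j=1}^ME_j .$$
A bounded function with bounded Hessian has a bounded gradient. Hence $\|\nabla\psi\|=O(1)$, and $G$ has a Lipschitz bound $L_G\ge1$ independent of $d$ and of the keys. Each block occurs in at most two terms, so $\|\nabla^2G\|=O(1)$. Also $-C\le G(0)\le0$ and $G\ge-CM\ell$.

With $\mu=c/b^h$ for a small $c$, and $\kappa=\chi(2-\|\theta\|/B)$, set
$$F_j=\frac\mu2\|\theta\|^2+\kappa\sum_{i\le j}E_i .$$
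On the support of $\kappa$ we have $|G|=O(BL_G)$. Thus $\kappa G$ has gradient $O(L_G)$ and Hessian $O(1+L_G/B)$. Choose $B=CL_G/\mu$ with $C$ large. Then $F_M$ is $O(1)$-smooth, $F_M(0)-\inf F_M=O(M\ell)$, and $\|\nabla F_M\|\ge1$ whenever $\|\theta\|\ge B$.

**Hypotheses of Lemma 1.** Let $O_\sigma$ be the ball of radius $3\rho_h$ around $p_\sigma$. By property 2, these balls are disjoint and miss the unit ball. Take $\delta=1/(9B)$ and
$$z_j=\big(F_j+\kappa u_{\sigma_j}(y_j),\ \kappa,\ \pi(y_j)\big).$$
Take $r_1=3$ and, for $j\ge2$,
$$r_j=4\,\chi\Big(3-\frac{\|\theta\|}B\Big)\Big[\chi\Big(3-\frac{\|y_{j-1}-p_{\sigma_{j-1}}\|}{\rho_h}\Big)+\|y_j\|^2\Big]-1 .$$

The first coordinate of $z_j$ does not depend on $\sigma_j$, so (H1) holds with $m\le w-3$.

If $r_j\le2$ and $\kappa\ne0$, the bracket is at most $\frac34$. Then $o_{j-1}=0$ and $\|y_j\|<1$, so $E_j=0$. This proves (H2).

Under the assumptions of (H3), let $j>J$. If $\|\theta\|\ge3B$, then $r_j=-1$. Otherwise all blocks after $J$ have norm at most $\frac13$. Hence $y_{j-1}\notin O_{\sigma_{j-1}}$ and $r_j\le\frac49-1<0$.

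**The output is not stationary.** Suppose $\|y_M\|\le\delta\|\theta\|$. The case $\|\theta\|\ge B$ was treated above. Otherwise $\kappa=1$ near $\theta$, and $\|y_M\|\le1$. There is therefore a first index $j$ with $\|y_j-p_{\sigma_j}\|>3$, and it satisfies $o_{j-1}=1$.

Move block $j$ in the direction $e$ of property 3. The term $E_j$ decreases at rate at least $\eta$, while $E_{j+1}$, if present, changes at rate $O(1/\rho_h)$. Hence
$$\partial_eF_M\le-\eta+O(1/\rho_h)+C\mu b^h\le-\eta/2,$$
by the choice of $h_0$ and $c$.

**Rescaling.** Consider $\frac asF_M(s\theta)$, with $a=4\varepsilon/\eta$ and $s=c\beta/a$. This function is $\beta$-smooth, and its gradient at the output has norm at least $2\varepsilon$. Its initial gap is $O(\varepsilon^2M\ell/\beta)$, which is at most $D$ for $M=\lfloor cN/\ell\rfloor$ with $c$ small enough. Since $N\ge C\ell$, we have $M\ge2$, and Lemma 1 gives $\mathcal T=\Omega(\Delta N/\ell)$. ∎
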